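\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\CPwL}{\mathrm{CPwL}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Ups}{\Upsilon}

\title{Exact Kolmogorov superposition of\\ tensor-product refinement iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

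\maketitle

\begin{abstract}
We ask whether the iterates $V^ng$ of a scalar dyadic refinement operator on $\R^2$ can be
assembled exactly from a bounded number of univariate continuous piecewise linear functions.
If the creases of the piecewise linear seed $g$ have $k$ oblique slopes, we prove that
\[
V^ng(x,y)=\sum_{q=1}^{2k+3}\Phi_{q,n}\bigl(\varphi_{q,n}(x)+y\bigr)
\]
on the support window, where every $\Phi_{q,n}$ and $\varphi_{q,n}$ is a univariate ReLU network of
fixed width and depth $O(n)$. The same formula represents every linear finite element function on
the three-direction mesh with five terms, whatever the mesh size. The number $2k+3$ is optimal for
formulas of this shape, and in the worst case arbitrary piecewise linear inner functions save at
most three terms.

With a larger but still bounded number of terms, all inner and outer functions can be taken to be
one-dimensional refinement iterates. The planar realization theorem is therefore a consequence of
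the one-dimensional one. In higher dimensions we determine the seeds for which this reduction
exists. The standard nodal hat is not among them.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

Refinement iterates are a basic example of functions with exponentially many affine pieces and
small deep networks. Daubechies et al.\ \cite{refinable} proved that the $n$th binary refinement
iterate of a compactly supported continuous piecewise linear ($\CPwL$) function on $\R$ is the
output of a ReLU network of fixed width and depth $O(n)$. Bolorkhuu and Gantumur \cite{loop}
treated vector-valued $M$-ary refinement on $\R$. Gantumur \cite{tensor} then obtained the same
bounds for the operator
\begin{equation}\label{eq:V}
(Vf)(x)=\sum_{j\in\Z^d}c_j\,f(2x-j)
\end{equation}
in dimension $d=2$. The most general results now cover all expansive lattice dilations in all
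dimensions \cite{atlas,period}.

In the planar network of \cite{tensor}, the two coordinates interact at each of the $n$ stages,
because a pair of digits selects each transition matrix. That paper also points out why the
univariate proof cannot just be applied twice: a product of two univariate hats is not piecewise
linear. This raises the question of whether the iterates themselves are bivariate in any essential
way. Can $V^ng$ be built from boundedly many univariate networks by addition and composition?

The classical format for such a reduction is
\begin{equation}\label{eq:K}
f(x_1,\dots,x_d)=\sum_{q=1}^Q\Phi_q\bigl(\varphi_{q,1}(x_1)+\dots+\varphi_{q,d}(x_d)\bigr).
\end{equation}
We call \eqref{eq:K} a \emph{Kolmogorov sum with $Q$ terms} when the outer functions $\Phi_q$ and
the inner functions $\varphi_{q,i}$ are all $\CPwL$, with finitely many breakpoints. Gluing a
planar iterate together one vertical strip at a time gives a Kolmogorov sum with $O(2^n)$ terms.
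The problem is to make $Q$ independent of $n$ while keeping the univariate functions cheap.

Existing superposition theory does not settle this. Kolmogorov's theorem \cite{kolmogorov}
represents every continuous function on a cube with $2d+1$ terms, and Sternfeld \cite{sternfeld}
showed that this number is optimal for inner functions independent of $f$. However, the univariate
functions in that theorem are not piecewise linear. The ReLU and spline versions in
\cite{montanelli,schmidt,lai} are approximations. Schoots, Villani and uit de Bos \cite{schoots}
convert ReLU networks exactly into nested superpositions of univariate $\CPwL$ functions, but they
keep the number of layers, which here is of order $n$.

\subsection{Main theorems}

Let $\Ups_{W,D}(\ReLU;d,N)$ be the class of maps $\R^d\to\R^N$ computed by ReLU networks of width
at most $W$ and depth at most $D$. Throughout, the seed $g$ is $\CPwL$, and both $g$ and the mask
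$c$ are supported in a window $[0,L]^d$, where $L\ge1$ is an integer. This window is preserved by
$V$. Any finite mask and compactly supported seed can be translated into such a window, and doing
so only translates $V^ng$.

A \emph{crease} of a planar $\CPwL$ function is an edge across which its gradient jumps. A crease
is \emph{oblique} if it is neither horizontal nor vertical.

\begin{theorem}[Exact superposition]\label{thm:main}
Let $d=2$, and suppose that the oblique creases of $g$ have $k$ distinct slopes. There are
constants $C_0,C_1$, depending only on $L$ and $g$, such that for every $n\ge1$
\begin{equation}\label{eq:main}
V^ng(x,y)=\sum_{q=1}^{2k+3}\Phi_{q,n}\bigl(\varphi_{q,n}(x)+y\bigr),
\qquad (x,y)\in[0,L]^2,
\end{equation}
with $\Phi_{q,n},\varphi_{q,n}\in\Ups_{C_0,C_1n}(\ReLU;1,1)$. The functions $\varphi_{q,n}$ do not
depend on the mask.
\end{theorem}

Clamping $x$ and $y$ to $[0,L]$ makes \eqref{eq:main} valid on all of $\R^2$. The usual seed of
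bivariate subdivision is a translate of the Courant hat
\begin{equation}\label{eq:courant}
H(x,y)=\ReLU\bigl(1-\max\{|x|,|y|,|x-y|\}\bigr).
\end{equation}
It has $k=1$, so the formula has five terms, the same number as in Kolmogorov's theorem.

\begin{theorem}[Optimality]\label{thm:lower}
Let $S$ be any set of $k\ge1$ nonzero slopes. There is a seed $g$, supported in $[0,1]^2$ and with
oblique slopes $S$, such that the following holds for every nonzero mask and every $n\ge1$. If
\[
V^ng(x,y)=\sum_{q=1}^Q\Phi_q\bigl(\varphi_q(x)+\psi_q(y)\bigr)\qquad\text{on }[0,L]^2
\]
with $\CPwL$ functions $\Phi_q,\varphi_q,\psi_q$, then $Q\ge2k$. If every $\psi_q$ is affine on
$[0,L]$, then $Q\ge2k+3$.
\end{theorem}

The third theorem allows more terms and asks that the univariate functions be refinement iterates
themselves. A \emph{univariate cascade} is a sequence $u^\top W^n\gamma$, $n\ge1$, where
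\begin{equation}\label{eq:W}
(W\gamma)(t)=\sum_{b=0}^{M-1}A_b\,\gamma(Mt-b).
\end{equation}
Here the integer $M\ge2$, the matrices $A_b\in\R^{p\times p}$, the vector $u\in\R^p$, and the
$\CPwL$ curve $\gamma:\R\to\R^p$, with compact support in $[0,\infty)$, are independent of $n$. We
call $g$ \emph{boxwise shallow} if finitely many hyperplanes $\{x_i=\text{const}\}$ cut the window
into boxes, on each of which $g$ agrees with a ReLU network with one hidden layer.

\begin{theorem}[Reduction to one dimension]\label{thm:reduction}
Let $d\ge2$ and let the mask be nonzero. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The seed $g$ is boxwise shallow.
\item For some $n\ge1$, the iterate $V^ng$ is a Kolmogorov sum on the window.
\item All $V^ng$ are Kolmogorov sums on the window with a fixed number of terms, and each inner or
outer function, as a sequence in $n$, is a univariate cascade up to an affine change of its
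argument, which may depend on $n$.
\end{enumerate}
For $d=2$ these conditions hold for every seed. For $d\ge3$ they fail for the nodal hat of the
Freudenthal--Kuhn triangulation.
\end{theorem}

\subsection{Proof idea and scope}

Regard $x$ as time. On a vertical strip with no vertex in its interior, $V^ng$ is a sum of $k+1$
travelling waves in $y$, one for each oblique slope and one stationary. We store the wave profiles
for the even strips one after another in $k+1$ outer functions, and those for the odd strips in
$k+1$ more. While one group reproduces the current strip, the other moves quickly to the profiles
of the next strip. This motion creates an unwanted contribution. Since all members of the moving
group have the same speed, that contribution is a single travelling wave, and one further term
cancels it on every strip.

The sharp lower bound shows that this cancellation cannot be avoided. Passing between two strips
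takes $2k+1$ independent profiles, and bringing in new profiles takes two more terms. For
Theorem~\ref{thm:reduction} we order the cells by interleaving binary digits, and cancel the
contribution of the gaps between cells by a mixed difference. Staircase inner functions with gaps
go back to \cite{kolmogorov}, and digit interleaving is used for superpositions in
\cite{sprecher,schmidt}.

All statements concern exact real arithmetic, and we give no bounds on the network weights. The
inner functions depend on $n$. For unrestricted inner functions we locate the worst-case number of
terms between $2k$ and $2k+3$, but we do not determine it.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} states the two realization theorems that we use and proves two elementary
lemmas. Section~\ref{sec:clocks} proves the superposition formula for an arbitrary compactly
supported planar $\CPwL$ function. Theorems~\ref{thm:main}, \ref{thm:lower} and
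\ref{thm:reduction} are proved in Sections~\ref{sec:depth}, \ref{sec:lower} and
\ref{sec:reduction}, respectively. Section~\ref{sec:conclusions} lists the remaining questions.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Network classes and known realization theorems}

All $\CPwL$ functions below have finitely many pieces. We write
$\sigma(t)=\ReLU(t)-\ReLU(t-L)$ for the clamp to $[0,L]$. A sequence of maps $f_n$ has
\emph{linear cost} if $f_n$ is computed by a ReLU network of width $O(1)$ and depth $O(n)$. This
property is preserved by a bounded number of sums and compositions, and by affine maps whose
coefficients may depend on $n$.

\begin{theorem}[{\cite[Theorem 1.1]{loop}}]\label{thm:1d}
Let $W$ be as in \eqref{eq:W}. Let $\gamma:\R\to\R^p$ be $\CPwL$, with at most $m$ breakpoints and
with support in $[0,L']$ for an integer $L'\ge1$. Then
$W^n\gamma\in\Ups_{C_0,C_1n}(\ReLU;1,p)$ for $n\ge1$, where $C_0,C_1$ depend only on $M,p,L',m$.
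\end{theorem}

\begin{theorem}[{\cite[Theorem 1.1]{tensor}}]\label{thm:2d}
For $d=2$, the sequence $V^ng$ has linear cost, with constants depending only on $L$ and $g$.
\end{theorem}

Theorem~\ref{thm:2d} is used only in Lemma~\ref{lem:scan}. Section~\ref{sec:reduction} derives it
independently from Theorem~\ref{thm:1d}.

\subsection{Symbols and differencing}

Write $c(z)=\sum_jc_jz^j$ and $c^{(n)}(z)=\prod_{r=0}^{n-1}c(z^{2^r})$, with powers taken
coordinatewise. Induction gives
\begin{equation}\label{eq:symbol}
V^ng(x)=\sum_jc^{(n)}_j\,g(2^nx-j),
\qquad
c^{(n+1)}_j=\sum_lc_{j-2l}\,c^{(n)}_l ,
\end{equation}
and $c^{(n)}$ is supported in $[0,(2^n-1)L]^d$. Let $\Delta_if(x)=f(x)-f(x-Le_i)$, where $e_i$ is
the $i$th coordinate vector. The next lemma is a form of the standard factorization of difference
schemes in subdivision \cite{cdm}.

\begin{lemma}[Differencing]\label{lem:diff}
Let $\alpha$ be a multi-index. Put $\tilde g=\Delta_1^{\alpha_1}\cdots\Delta_d^{\alpha_d}g$, and let
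$\tilde V$ have the symbol $\tilde c(z)=c(z)\prod_i(1+z_i^L)^{\alpha_i}$. Then
$\tilde V^n\tilde g=V^ng$ on $[0,L]^d$.
\end{lemma}

\begin{proof}
We have $(1-z_i^L)\prod_{r<n}(1+z_i^{2^rL})=1-z_i^{2^nL}$. By \eqref{eq:symbol}, it follows that
$\tilde V^n\tilde g=\Delta_1^{\alpha_1}\cdots\Delta_d^{\alpha_d}(V^ng)$. Every shifted copy of
$V^ng$ in this expression vanishes on $[0,L]^d$.
\end{proof}

\subsection{Creases and strip decompositions}

For a finite set $S$ of nonzero slopes, put $S_0=S\cup\{0\}$ and $s_*=\max_{s\in S_0}|s|$. The
\emph{weight} of a nonvertical crease of $f$ is the jump of $\partial_yf$ when the crease is
crossed upward.

\begin{definition}[Strip decomposition]
Let $f$ be $\CPwL$ and supported in $[0,N]^2$. A strip decomposition of $f$ with slopes $S$
consists of a partition $0=x_0<\dots<x_m=N$ and profiles $h_{i,s}$ such that
\begin{equation}\label{eq:strip}
f(x,y)=\sum_{s\in S_0}h_{i,s}(y-sx),
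\qquad x\in I_i:=[x_{i-1},x_i],\quad y\in\R .
\end{equation}
Each $h_{i,s}(t)$ is required to be a finite linear combination of functions $\ReLU(t-b)$ for which
the line $y=sx+b$ meets $[0,N]^2$.
\end{definition}

The following is the degree-one case of the truncated power representation of splines on cross-cut
partitions \cite{chui}.

\begin{lemma}\label{lem:strip}
Let $f$ be $\CPwL$ and supported in $[0,N]^2$, with oblique slopes in $S$. Fix a triangulation of
$[0,N]^2$ on whose triangles $f$ is affine. Then $f$ has a strip decomposition with slopes $S$ on
any partition that contains the abscissas of all vertices.
\end{lemma}

\begin{proof}
A crease that meets the open strip over $I_i$ crosses the whole strip. Let these creases lie on the
lines $y=s_ex+b_e$ and have weights $w_e$. Since $f(x,y)=0$ for $y\le0$, integrating twice in $y$
gives $f(x,y)=\sum_ew_e\ReLU(y-s_ex-b_e)$ on the open strip. The identity extends to the closed
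strip by continuity. Now group the terms by slope.
\end{proof}

\section{Exact superposition with alternating clocks}\label{sec:clocks}

This section does not use refinement. We fix a function $f$ with a strip decomposition
\eqref{eq:strip}, and a number
\begin{equation}\label{eq:Kbig}
K\ge(2+3s_*)N .
\end{equation}
Congruences between strip indices are modulo $2$.

\subsection{The inner and outer functions}

For $p\in\{0,1\}$ define two continuous \emph{clocks} $\tau_p,\kappa_p$ on $[0,N]$. They vanish at
$0$, are affine on each $I_i$, and run in turn:
\begin{itemize}
\item if $i\equiv p$, then $\tau_p$ has slope $1$ on $I_i$ and $\kappa_p$ is constant there;
\item if $i\not\equiv p$, then $\tau_p$ is constant on $I_i$ and $\kappa_p$ increases by $K$ across it.
\end{itemize}
Thus for $i\equiv p$ there is a number $d_i\in[0,N]$ such that
\begin{equation}\label{eq:clock}
\tau_p(x)=x-d_i,\qquad \kappa_p(x)=K_i:=K\lfloor i/2\rfloor,\qquad x\in I_i .
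\end{equation}
The outer functions are
\begin{equation}\label{eq:outer}
\Phi_{p,s}(t)=\sum_{i\equiv p}h_{i,s}(t-K_i-sd_i),
\qquad
\Psi(t)=\sum_{i=0}^mf(x_i,\,t-iK).
\end{equation}

\subsection{The superposition formula}

\begin{theorem}[Superposition formula]\label{thm:formula}
For all $(x,y)\in[0,N]^2$,
\begin{equation}\label{eq:formula}
f(x,y)=\sum_{p\in\{0,1\}}\sum_{s\in S_0}\Phi_{p,s}\bigl(y+\kappa_p(x)-s\tau_p(x)\bigr)
-\Psi\bigl(y+\kappa_0(x)+\kappa_1(x)\bigr).
\end{equation}
In particular, $f$ is a Kolmogorov sum with $2|S|+3$ terms.
\end{theorem}

\begin{proof}
Let $f_i$ be the right side of \eqref{eq:strip}, regarded as a function on all of $\R^2$. We first
show that
\begin{equation}\label{eq:vanish}
f_i(u,v)=0\qquad\text{if } 0\le u\le 2N\text{ and }|v|\ge K-N .
\end{equation}
Every line occurring in $f_i$ meets $[0,N]^2$. Its height at abscissa $u$ is therefore at most
$(1+3s_*)N\le K-N$ in absolute value. Below all these lines, every ReLU vanishes. Above all of
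them, $f_i$ equals the sum of the affine expressions obtained by deleting the ReLUs. This affine
function vanishes on the upper part of the strip over $I_i$, where it equals $f$, so it is
identically zero. This proves \eqref{eq:vanish}.

Let $R_p(x,y)$ be the sum over $s$ in \eqref{eq:formula}. By \eqref{eq:outer},
\begin{equation}\label{eq:Rp}
R_p(x,y)=\sum_{l\equiv p}f_l\bigl(\tau_p(x)+d_l,\;y+\kappa_p(x)-K_l\bigr).
\end{equation}
By \eqref{eq:vanish}, only indices with $|\kappa_p(x)-K_l|<K$ contribute. Write
$x=x_{i-1}+\theta(x_i-x_{i-1})$ with $0\le\theta\le1$.

\medskip
\noindent\emph{The group $p\equiv i$.}
Here $\kappa_p(x)=K_i$, so only $l=i$ contributes. By \eqref{eq:clock},
$R_p(x,y)=f_i(x,y)=f(x,y)$.

\medskip
\noindent\emph{The group $p\not\equiv i$.}
Here $\kappa_p(x)=K_{i-1}+\theta K=K_{i+1}-(1-\theta)K$, so only $l=i\pm1$ contribute. Since
$\tau_p$ is constant on $I_i$, formula \eqref{eq:clock} at the endpoints of $I_i$ gives
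$\tau_p(x)+d_{i-1}=x_{i-1}$ and $\tau_p(x)+d_{i+1}=x_i$. Hence
\begin{equation}\label{eq:unwanted}
R_p(x,y)=f(x_{i-1},\,y+\theta K)+f\bigl(x_i,\,y-(1-\theta)K\bigr).
\end{equation}
If $i=1$ or $i=m$, an index is absent from \eqref{eq:Rp}. The corresponding term of
\eqref{eq:unwanted} is then zero, because $f(0,\cdot)=f(N,\cdot)=0$.

\medskip
\noindent\emph{The last term.}
We have $\kappa_0(x)+\kappa_1(x)=(i-1+\theta)K$. As $K>N$, only the indices $i-1$ and $i$
contribute to $\Psi$ at $y+(i-1+\theta)K$. Their sum is the right side of \eqref{eq:unwanted}, so
the last term of \eqref{eq:formula} cancels the second group.
\end{proof}

\subsection{Five terms for linear finite elements}

\begin{corollary}\label{cor:fem}
Triangulate $[0,1]^2$ by the lines on which $x$, $y$ or $x-y$ belongs to $m^{-1}\Z$. There are
$\CPwL$ functions $\varphi_1,\dots,\varphi_5$, depending only on $m$ and having $O(m)$ breakpoints,
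such that every continuous $f$ that is affine on each triangle satisfies
\[
f(x,y)=\sum_{q=1}^5\Phi_q\bigl(\varphi_q(x)+y\bigr)\qquad\text{on }[0,1]^2 .
\]
The $\Phi_q$ are $\CPwL$, have $O(m^2)$ breakpoints, and depend linearly on $f$.
\end{corollary}

\begin{proof}
The nodal expansion $\sum_{i,j=0}^mf(i/m,j/m)H(mx-i,my-j)$ extends $f$ to a compactly supported
function with $S=\{1\}$. Rescale and translate it to the unit mesh on $[0,N]^2$, where $N=m+2$.
Apply Lemma~\ref{lem:strip} and Theorem~\ref{thm:formula} with $x_i=i$ and $K=5N$. Each of the $N$
strips contains $O(N)$ edges, whose weights are linear in $f$.
\end{proof}

On the unit mesh we have $\kappa_p=K\tau_{1-p}$, so the five arguments are
\[
y+K\tau_1(x),\quad y+K\tau_1(x)-\tau_0(x),\quad y+K\tau_0(x),\quad y+K\tau_0(x)-\tau_1(x),\quad y+Kx .
\]
The number of breakpoints is of the same order as the dimension of the finite element space.

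\begin{remark}
If the creases of $g$ have $r$ directions in all, the same is true of $g(A^n\,\cdot)$ for every
invertible matrix $A$. Theorem~\ref{thm:formula} therefore gives $2r+3$ terms for planar refinement
with any dilation matrix, any real translations, and masks that change from stage to stage. We
prove the depth bound only for \eqref{eq:V}.
\end{remark}

\section{Linear-depth realization of the univariate functions}\label{sec:depth}

For a refinement iterate, the outer functions \eqref{eq:outer} may have on the order of $4^n$
breakpoints. We show that they nevertheless have linear cost.

\subsection{Periodic increments and raster scans}

\begin{lemma}[Periodic increments]\label{lem:periodic}
Let $N_n=O(2^n)$ be positive integers, and let $u_n:[0,N_n]\to\R$ be $\CPwL$ with a bounded number
of breakpoints in each unit interval. Suppose that $u_n(t+1)-u_n(t)$ does not depend on $t$. Then
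$u_n$, composed with the clamp to $[0,N_n]$, has linear cost.
\end{lemma}

\begin{proof}
After subtracting an affine function, $u_n$ is $1$-periodic and vanishes at the integers. Let
$\gamma$ equal $u_n$ on $[0,1]$ and zero elsewhere, and let
$W\gamma(t)=\gamma(2t)+\gamma(2t-1)$. Choose $r=n+O(1)$ with $2^r\ge N_n$. Then
$u_n(t)=W^r\gamma(2^{-r}t)$ on $[0,N_n]$. The constants in Theorem~\ref{thm:1d} depend on $\gamma$
only through its support and number of breakpoints, so the claim follows.
\end{proof}

\begin{lemma}[Raster scan]\label{lem:scan}
Let $a$ be a mask supported in $[0,L']^2$ for an integer $L'\ge1$, and put $N=2^nL'$. Let
$h:\R\to\R$ be $\CPwL$ with support in $[-A,A]$, and let $\Lambda=\Lambda_n>N+2A$. Then
\[
\mathcal S_n[h,\Lambda](t):=\sum_{j\in\Z^2}a^{(n)}_j\,h(t-\Lambda j_1-j_2)
\]
has linear cost, with constants depending only on $L'$ and $h$.
\end{lemma}

\begin{proof}
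Put $b(x)=\|h\|_\infty\ReLU(1-2|x|)$ and $G(x,y)=\max\{-b(x),\min\{h(y),b(x)\}\}$. This function is
compactly supported and $\CPwL$. It equals $h(y)$ for $x=0$ and vanishes for $|x|\ge\frac12$. By
\eqref{eq:symbol} and Theorem~\ref{thm:2d}, applied to a translate of $G$ in a large enough window,
\[
U_n(x,y)=\sum_ja^{(n)}_j\,G(x-j_1,y-j_2)
\]
has linear cost. It vanishes for $x\in\Z+\frac12$, for $y\le-A$, and for $y\ge N+A$.

Define a polygonal path $\Gamma$ as follows. For $-A\le t\le N+A$, put $\Gamma(t)=(0,t)$. On
$[N+A,\Lambda-A]$, let $\Gamma$ run along three segments through $(\frac12,N+A)$ and
$(\frac12,-A)$ to $(1,-A)$. Extend it by $\Gamma(t+\Lambda)=\Gamma(t)+(1,0)$.

We claim that $\mathcal S_n[h,\Lambda]=U_n\circ\Gamma$. If $t=i\Lambda+u$ with $i\in\Z$ and
$-A\le u\le N+A$, both sides equal $\sum_{l}a^{(n)}_{(i,l)}h(u-l)$. For all other $t$, both sides
vanish. Moreover, $\mathcal S_n[h,\Lambda]$ is supported in $[-A,N\Lambda-A]$, so we may first
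clamp $t$ to that interval. After this clamp, both components of $\Gamma$ have linear cost by
Lemma~\ref{lem:periodic} and an affine change of variable.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S$ be the set of oblique slopes of $g$. Choose an increasing sequence $(x_i)_{i\in\Z}$ with
$x_0=0$ and $x_{i+2\ell}=x_i+1$ for some $\ell\ge1$, containing the abscissas of the vertices of a
triangulation for $g$. Lemma~\ref{lem:strip} gives profiles $h^g_{i,s}$ of $g$ for
$1\le i\le2\ell L$. Set $h^g_{i,s}=0$ for all other $i$.

These profiles need not have compact support, so we apply Lemma~\ref{lem:diff} with
$\alpha=(0,2)$. The new seed $\tilde g$ and mask $\tilde c$ are supported in $[0,L]\times[0,3L]$.
The profiles of $\tilde g$ are
\[
\tilde h_{i,s}(t)=h^g_{i,s}(t)-2h^g_{i,s}(t-L)+h^g_{i,s}(t-2L).
\]
They have compact support, since a second difference of a ReLU is a hat. Choose $A$ so that
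$[-A,A]$ contains the supports of all $\tilde h_{i,s}$ and all $\tilde g(x_i,\cdot)$.

Put $N=3L\cdot2^n$ and $f(x,y)=\tilde V^n\tilde g(2^{-n}x,2^{-n}y)$. By \eqref{eq:symbol}, $f$ is
supported in $[0,N]^2$. It has a strip decomposition on $x_0<\dots<x_{2\ell N}$ with profiles
\begin{equation}\label{eq:profiles}
h_{i,s}(t)=\sum_j\tilde c^{(n)}_j\,\tilde h_{i-2\ell j_1,\,s}(t+sj_1-j_2).
\end{equation}
Apply Theorem~\ref{thm:formula} with $K=(2+3s_*)N+2A+s_*$. We have $V^ng(x,y)=f(2^nx,2^ny)$ on
$[0,L]^2$, so rescaling \eqref{eq:formula} gives \eqref{eq:main}. The clocks do not depend on the
mask, and they have linear cost by Lemma~\ref{lem:periodic}.

It remains to treat the outer functions. For $i\equiv p$,
\[
K_{i+2\ell}=K_i+\ell K,\qquad d_{i+2\ell}=d_i+1-\tau_p(1).
\]
Insert \eqref{eq:profiles} and \eqref{eq:symbol} into \eqref{eq:outer}, and replace $i$ by
$i+2\ell j_1$. In the notation of Lemma~\ref{lem:scan}, with $a=\tilde c$ and $L'=3L$, this gives
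\begin{align*}
\Phi_{p,s}(t)&=\sum_{\substack{1\le i\le2\ell L\\ i\equiv p}}
\mathcal S_n\bigl[\tilde h_{i,s},\ \ell K-s\tau_p(1)\bigr](t-K_i-sd_i),\\
\Psi(t)&=\sum_{i=0}^{2\ell L}\mathcal S_n\bigl[\tilde g(x_i,\cdot),\ 2\ell K\bigr](t-iK).
\end{align*}
The number of summands is independent of $n$. Each period is at least $K-s_*>N+2A$. Hence all outer
functions have linear cost by Lemma~\ref{lem:scan}.
\end{proof}

\section{Lower bounds on the number of terms}\label{sec:lower}

Fix a set $S$ of $k\ge1$ nonzero slopes. Our test functions are built from the stretched hats
$H_s(x,y)=|s|\,H(x,y/s)$, $s\in S$. The only oblique slope of $H_s$ is $s$. Writing $\delta_t$ for
the unit mass at $t$, we read off from \eqref{eq:courant} that for $0\le x\le1$
\begin{equation}\label{eq:table}
\begin{aligned}
\partial_y^2H_s(x,\cdot)&=\delta_{s(x-1)}-\delta_0-\delta_{sx}+\delta_s,\\
\partial_y^2H_s(x-1,\cdot)&=\delta_{-s}-\delta_{s(x-1)}-\delta_0+\delta_{sx}.
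\end{aligned}
\end{equation}

\subsection{Arbitrary inner functions}

\begin{proposition}\label{prop:general}
For almost every choice of the $8k^2$ real numbers $w^\pm_{i,s}$, the function
\[
f(x,y)=\sum_{i=1}^{4k}\sum_{s\in S}
\Bigl(w^+_{i,s}H_s(x-5i-1,\,y-s)+w^-_{i,s}H_s(x-5i+1,\,y+s)\Bigr)
\]
is not a Kolmogorov sum with fewer than $2k$ terms on any open rectangle containing the points
$v_i=(5i,0)$.
\end{proposition}

\begin{proof}
By \eqref{eq:table}, the oblique creases of $f$ near $v_i$ are the rays from $v_i$ in the directions
$\pm(1,s)$, and their weights are $-w^\pm_{i,s}$.

Suppose that $f=\sum_{q=1}^Q\Phi_q(\varphi_q(x)+\psi_q(y))$ with $Q=2k-1$, adding zero terms if
necessary. Let $\beta_q^\pm$ be the one-sided slopes of $\psi_q$ at $0$. Let $\gamma_{q,i}$ be the
jump of $\Phi_q'$ at $\varphi_q(5i)+\psi_q(0)$. Consider the open quadrant at $v_i$ that contains
the ray in direction $\pm(1,s)$. There, close to $v_i$, the $q$th term is an affine function plus
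\[
\gamma_{q,i}\,\ReLU\bigl(\alpha(x-5i)+\beta y\bigr),
\]
where $\beta=\beta_q^{\sgn(\pm s)}$ and $\alpha$ is a one-sided slope of $\varphi_q$. It contributes
$\gamma_{q,i}|\beta|$ to the weight of the ray if $\alpha+s\beta=0$, and nothing otherwise. Hence
\[
-w^\pm_{i,s}=\sum_{q\in E^\pm_{i,s}}\gamma_{q,i}\,\bigl|\beta_q^{\sgn(\pm s)}\bigr|
\]
for some sets $E^\pm_{i,s}\subset\{1,\dots,Q\}$. There are finitely many choices of these sets. For
each choice, $w$ lies in the image of a polynomial map in the variables $\gamma_{q,i}$ and
$|\beta_q^\pm|$. The number of variables is $(2k-1)(4k+2)=8k^2-2$, so the image is a null set.
\end{proof}

\subsection{Inner functions that are affine in one variable}

\begin{proposition}\label{prop:sharp}
Let $r_{i,s}$, for $0\le i\le8$ and $s\in S$, be real numbers linearly independent over $\Q$. Put
\[
f(x,y)=\sum_{i=0}^8\sum_{s\in S}r_{i,s}H_s(x-i,y),
\qquad a=8s_*,\qquad Y=(4k+7)a .
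\]
If $f=\sum_{q=1}^Q\Phi_q(\varphi_q(x)+\psi_q(y))$ on $[0,8]\times[-Y,Y]$, with $\Phi_q,\varphi_q$
$\CPwL$ and $\psi_q$ affine, then $Q\ge2k+3$.
\end{proposition}

\begin{proof}
Suppose that $Q\le2k+2$. We use the identity only after applying $\partial_y^2$. We may therefore
discard the terms with constant $\psi_q$ and rescale the others so that $\psi_q(y)=y$. Let
$\nu_q(x)$ be the finitely supported measure $\Phi_q''(\varphi_q(x)+\cdot)$, restricted to the open
interval $(-Y,Y)$.

\medskip
\noindent\emph{Step 1: Splitting by velocity.}
For $i\le x\le i+1$, formula \eqref{eq:table} gives
$\partial_y^2f(x,\cdot)=\sum_{s\in S_0}\mu_{i,s}(x)$, where
\begin{align*}
\mu_{i,s}(x)&=(r_{i+1,s}-r_{i,s})\bigl(\delta_{s(x-i)}-\delta_{s(x-i-1)}\bigr),\qquad s\in S,\\
\mu_{i,0}(x)&=\sum_{s\in S}\bigl(r_{i,s}\delta_s-(r_{i,s}+r_{i+1,s})\delta_0+r_{i+1,s}\delta_{-s}\bigr).
\end{align*}
These measures are supported in $[-a,a]$, and $\mu_{i,s}(x)$ moves rigidly with velocity $s$ as
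$x$ varies. Put $\mu_{i,v}=0$ for $v\notin S_0$.

Cut $[0,8]$ into closed \emph{cells} at the integers and at the breakpoints of all $\varphi_q$. On
a cell $I\subset[i,i+1]$, the atoms of $\nu_q(x)$ move with the constant velocity
$v_q=-\varphi_q'$. We claim that for every real $v$,
\begin{equation}\label{eq:split}
\sum_{q:\,v_q=v}\nu_q(x)=\mu_{i,v}(x),\qquad x\in I .
\end{equation}
For all but finitely many $x\in I$, atoms with different velocities occupy different points, and
\eqref{eq:split} follows from the representation of $f$. The difference of the two sides is the
restriction to $(-Y,Y)$ of a rigidly moving measure. If it had an atom there for one $x\in I$, it
would have one for all nearby $x\in I$. Thus \eqref{eq:split} holds on the whole closed cell.

Call $I$ \emph{active} if there is an index $q$ with $v_q\notin S_0$ and $\nu_q(x)\ne0$ for some
$x\in I$. Otherwise call $I$ \emph{quiet}. In an active cell, fix such a $q$, and call
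$G=\{q':v_{q'}=v_q\}$ the \emph{cancelling set}. The measures indexed by $G$ sum to zero by
\eqref{eq:split}, so $|G|\ge2$.

\medskip
\noindent\emph{Step 2: Independence of the data.}
Let $\mathcal R$ be the ring of finite integer combinations of unit masses on $\R$, with
convolution as product. The convolution of two nonzero finitely supported measures is nonzero, as
one sees from their rightmost atoms. In particular, $\mathcal R$ is an integral domain. We claim:
\begin{itemize}
\item[(I)] Take measures $\mu_{i,s}(x)$ with distinct pairs $(i,s)\in\{0,\dots,7\}\times S$, each
at its own $x\in[i,i+1]$, together with one measure $\mu_{i_0,0}$. This list is linearly
independent over $\mathcal R$.
\end{itemize}
The differences $r_{i+1,s}-r_{i,s}$ and the number $\rho=\sum_s(r_{i_0,s}+r_{i_0+1,s})$ are
linearly independent over $\Q$. Given an $\mathcal R$-linear relation, apply to all masses in it a
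$\Q$-linear functional that kills the differences but not $\rho$. This operation commutes with
convolution by elements of $\mathcal R$. It annihilates every measure in the list except
$\mu_{i_0,0}$, whose mass at $0$ is $-\rho$. So the coefficient of $\mu_{i_0,0}$ is zero.
Functionals that isolate one difference at a time then show that the other coefficients are zero.

\medskip
\noindent\emph{Step 3: Transport through quiet cells.}
Let $[x_-,x_+]$ be a union of quiet cells or a single cell endpoint, and put $\nu_q=\nu_q(x_-)$. On
a quiet cell, $\nu_q(x)$ either moves with speed at most $s_*$ or is identically zero. In the second
case we regard it as stationary. The total distance travelled is at most $8s_*=a$, so atoms that
enter through $\pm Y$ do not reach $(-Y+a,Y-a)$. Hence for every $x\in[x_-,x_+]$ and every $q$,
there is a number $t$ with $|t|\le a$ such that $\nu_q(x)=\delta_t*\nu_q$ on $(-Y+a,Y-a)$.

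Every instance of \eqref{eq:split} at a point of $[x_-,x_+]$, including those from the two adjacent
cells, therefore takes the form
\begin{equation}\label{eq:row}
\sum_{q=1}^Q\pi_q*\nu_q=\mu\qquad\text{on }(-Y+a,Y-a).
\end{equation}
Here $\pi_q$ is a unit mass in $[-a,a]$ if $q$ occurs in \eqref{eq:split}, and $\pi_q=0$ otherwise.
We call $\pi\in\mathcal R^Q$ a \emph{row} and $\mu$ its \emph{value}. We claim:
\begin{itemize}
\item[(II)] If a list of rows is linearly dependent over $\mathcal R$, then some nontrivial
relation among the rows also holds among their values.
\end{itemize}
Pass to a minimal dependent sublist $\pi^{(l)}$, with values $\mu^{(l)}$. Cramer's rule gives a
nontrivial relation $\sum_le_l*\pi^{(l)}=0$ whose coefficients are signed minors of order at most
$Q$. Thus each $e_l$ is supported in $[-Qa,Qa]$. By \eqref{eq:row}, the measure
$\sum_le_l*\mu^{(l)}$ vanishes on $\{|y|<Y-(Q+1)a\}$. It is also supported in $\{|y|\le(Q+1)a\}$.
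Since $Y>2(Q+1)a$, it is zero.

\medskip
\noindent\emph{Step 4: Counting rows.}
Suppose first that $[0,4]$ or $[4,8]$ has no active cell, and take that interval as $[x_-,x_+]$. Use
one row for each of its four unit intervals and each $v\in S$, and one row with $v=0$. These $4k+1$
rows are independent by (I) and (II). Hence $Q\ge4k+1\ge2k+3$, a contradiction.

Otherwise let $I$ be the last active cell in $[0,4]$ and $I'$ the first active cell in $[4,8]$,
with cancelling sets $G$ and $G'$. Let $x_-$ be the right endpoint of $I$ and $x_+$ the left
endpoint of $I'$. Take the $k+1$ rows of $I$ at $x_-$ with $v\in S_0$, and the $k$ rows of $I'$ at
$x_+$ with $v\in S$. The cells $I$ and $I'$ lie in different unit intervals. So the values of these
$2k+1$ rows are independent by (I), and the rows are independent by (II).

If $G=G'$, all these rows vanish in the columns indexed by $G$. Then $2k+1\le Q-|G|\le Q-2$, a
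contradiction.

If $G\ne G'$, add the row of $I$ at $x_-$ supported on $G$ and the row of $I'$ at $x_+$ supported
on $G'$. Both have value zero. We now have $2k+3>Q$ rows, so (II) gives a nontrivial relation that
also holds among the values. By (I), it involves only the two added rows. But two nonzero vectors
with different supports are independent over an integral domain. This contradiction completes the
proof.
\end{proof}

For $S=\{1\}$ the test function is a row of nine Courant hats. Hence, on all sufficiently fine
meshes, the number five in Corollary~\ref{cor:fem} cannot be lowered, even if the $\varphi_q$ are
allowed to depend on $f$.

\subsection{Proof of the optimality theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a test function from each of Propositions~\ref{prop:general} and \ref{prop:sharp}. Enclose
each in a rectangle that contains its support and the region used in the proposition. Translate
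the two rectangles and shrink them isotropically, so that they become disjoint subsets of
$(0,1)^2$. This preserves slopes and both lower bounds. Let $g$ be the sum of the two resulting
functions.

Since the mask is nonzero, some coefficient $c^{(n)}_j$ is nonzero. The square
$2^{-n}(j+[0,1]^2)$ lies in the window, and on it $V^ng=c^{(n)}_jg(2^n\cdot-j)$ by
\eqref{eq:symbol}. A representation of $V^ng$ therefore gives representations of the same type for
both test functions, with the same number of terms.
\end{proof}

\section{Reduction to one-dimensional cascades}\label{sec:reduction}

In this section $d\ge2$ is arbitrary. We first treat a class of atoms for which the gaps between
cells contribute nothing, and then reduce to that class by differencing.

\subsection{Alternating atoms}

\begin{definition}[Alternating atom]
An alternating atom is a function
\[
B(x)=\sum_{\varepsilon\in\{0,1\}^d}(-1)^{|\varepsilon|}\,
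G\bigl(\gamma_1^{\varepsilon_1}(x_1)+\dots+\gamma_d^{\varepsilon_d}(x_d)\bigr),
\]
where $G,\gamma_i^0,\gamma_i^1$ are univariate $\CPwL$ functions and $\gamma_i^0=\gamma_i^1$
outside $(0,2L)$.
\end{definition}

The terms cancel in pairs when some $x_i\notin(0,2L)$. Thus $B$ is supported in $[0,2L]^d$.

\begin{proposition}\label{prop:atom}
Let $B$ be an alternating atom, and let $\tilde V$ have a mask $\tilde c$ supported in $[0,2L]^d$.
Then $\tilde V^nB$ is a Kolmogorov sum on $\R^d$ with $(4L+2)^d$ terms. Its inner and outer
functions are univariate cascades, up to affine changes of their arguments.
\end{proposition}

\begin{proof}
After an affine normalization, all arguments of $G$ lie in $[\frac14,\frac34]$ when
$x\in[0,2L]^d$. We may then modify $G$ so that it is supported in $[0,1]$, without changing $B$.

Put $P=2L+1$, $M=2^d$, and $J_n=\{0,\dots,2^n-1\}$. By \eqref{eq:symbol},
\[
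\tilde V^nB(x)=\sum_{e\in\{0,\dots,2L\}^d}F_{e,n}(2^nx-e),
\qquad
F_{e,n}(x):=\sum_{j\in J_n^d}\tilde c^{(n)}_{e+Pj}\,B(x-Pj).
\]
It suffices to represent each $F_{e,n}$ with $2^d$ terms. Fix $e$.

\medskip
\noindent\emph{The representation.}
For $l=\sum_{r=1}^nb_r2^{n-r}\in J_n$ with binary digits $b_r$, put $m(l)=\sum_rb_rM^{n-r}$. The
interleaving map $Z(j)=\sum_{i=1}^d2^{i-1}m(j_i)$ is a bijection from $J_n^d$ onto
$\{0,\dots,M^n-1\}$.

For a function $u$ on $[0,2L]$, let $\hat u$ be its continuous extension that vanishes outside
$(-1,P)$ and is affine on $[-1,0]$ and on $[2L,P]$. Let $\vartheta$ be this extension of the
constant $1$. Define
\begin{align*}
\varphi^\varepsilon_{i,n}(t)&=M^{-n}\sum_{l\in J_n}
\bigl(\hat\gamma_i^\varepsilon+2^{i-1}m(l)\,\vartheta\bigr)(t-Pl),\qquad\varepsilon\in\{0,1\},\\
\Phi_n(t)&=\sum_{j\in J_n^d}\tilde c^{(n)}_{e+Pj}\,G\bigl(M^nt-Z(j)\bigr).
\end{align*}
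We claim that
\begin{equation}\label{eq:morton}
F_{e,n}(x)=\sum_{\varepsilon\in\{0,1\}^d}(-1)^{|\varepsilon|}\,
\Phi_n\Bigl(\sum_{i=1}^d\varphi^{\varepsilon_i}_{i,n}(x_i)\Bigr),\qquad x\in\R^d .
\end{equation}
If some $x_i$ lies in none of the intervals $[Pl,Pl+2L]$, $l\in J_n$, then
$\varphi^0_{i,n}(x_i)=\varphi^1_{i,n}(x_i)$, and both sides vanish. Otherwise $x=Pj+\xi$ with
$j\in J_n^d$ and $\xi\in[0,2L]^d$. The argument of $\Phi_n$ is then
$M^{-n}\bigl(Z(j)+\sum_i\gamma_i^{\varepsilon_i}(\xi_i)\bigr)$. Only the summand with index $j$
contributes to $\Phi_n$ at this point, so both sides equal $\tilde c^{(n)}_{e+Pj}B(\xi)$.

\medskip
\noindent\emph{The inner functions.}
Let $W$ be the binary operator \eqref{eq:W} with the following matrices and seed:
\[
A_b=\begin{pmatrix}1/M&2^{i-1}b/M\\0&1\end{pmatrix},\quad b\in\{0,1\},
\qquad
\gamma(t)=\begin{pmatrix}\hat\gamma_i^\varepsilon(Pt-1)\\ \vartheta(Pt-1)\end{pmatrix}.
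\]
The seed is supported in $[0,2]$. We have
$W^n\gamma(t)=\sum_{l\in J_n}A_{b_1}\cdots A_{b_n}\gamma(2^nt-l)$, and the first row of
$A_{b_1}\cdots A_{b_n}$ is $M^{-n}(1,\,2^{i-1}m(l))$. Hence the first component of $W^n\gamma(t)$ is
$\varphi^\varepsilon_{i,n}(2^nPt-1)$.

\medskip
\noindent\emph{The outer function.}
Let $E=\{-2L,\dots,2L\}^d$, and let $u_\eta$, $\eta\in E$, be the standard basis of $\R^E$. Define
\[
v_n(j)=\bigl(\tilde c^{(n)}_{Pj+\eta}\bigr)_{\eta\in E},
\qquad
(T_b)_{\eta,\eta'}=\tilde c_{Pb+\eta-2\eta'},\quad b\in\{0,1\}^d .
\]
If $\eta\in E$ and $\eta'\in\Z^d$ satisfy $\tilde c_{Pb+\eta-2\eta'}\ne0$, then
$-4L\le2\eta_i'\le4L+1$ for all $i$, so $\eta'\in E$. The recursion in \eqref{eq:symbol} therefore
reads $v_{n+1}(2j+b)=T_bv_n(j)$, and $v_0(0)=u_0$. For $j=\sum_rb_r2^{n-r}$ with digit vectors
$b_r\in\{0,1\}^d$, it follows that
\[
\tilde c^{(n)}_{e+Pj}=u_0^\top T_{b_1}^\top\cdots T_{b_n}^\top u_e .
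\]
Put $\langle b\rangle=\sum_i2^{i-1}b_i$ for $b\in\{0,1\}^d$, so that
$Z(j)=\sum_r\langle b_r\rangle M^{n-r}$. Let $W_*$ be the $M$-ary operator \eqref{eq:W} with
matrices $A_{\langle b\rangle}=T_b^\top$. Then $\Phi_n=u_0^\top W_*^n(Gu_e)$, which is a univariate
cascade.
\end{proof}

\subsection{Proof of the reduction theorem}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
\emph{(a) implies (c).}
We first apply the clamped gluing of \cite{loop,tensor} to the seed. Let $0=t_0<\dots<t_m=L$, and
let $\sigma_r$ be the clamp to $[t_{r-1},t_r]$. Every function $h$ on $[0,L]$ satisfies
\[
h(t)=\sum_{r=1}^mh(\sigma_r(t))-\sum_{r=1}^{m-1}h(t_r).
\]
Use this identity in each variable, with the partitions from (a). It writes $g$ on the window as a
signed sum of functions $g(\lambda_1(x_1),\dots,\lambda_d(x_d))$, where each $\lambda_i$ is a clamp
or a constant and the argument stays in one box. Each hidden neuron on that box gives one term of
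the form \eqref{eq:K}. Thus $g=\sum_rG_r(\sum_i\gamma_{r,i}(x_i))$ on the window, with finitely many
terms.

Since $g(x)=g(\sigma(x_1),\dots,\sigma(x_d))$ on $\R^d$, we obtain
\[
\Delta_1\cdots\Delta_d\,g(x)=\sum_r\sum_{\varepsilon\in\{0,1\}^d}(-1)^{|\varepsilon|}\,
G_r\Bigl(\sum_i\gamma_{r,i}\bigl(\sigma(x_i-L\varepsilon_i)\bigr)\Bigr).
\]
We have $\sigma(t)=\sigma(t-L)$ outside $(0,2L)$, so this is a finite sum of alternating atoms.
Lemma~\ref{lem:diff} with $\alpha=(1,\dots,1)$ and Proposition~\ref{prop:atom} now give (c).
Clearly (c) implies (b).

\medskip
\noindent\emph{(b) implies (a).}
By clamping and rescaling, $\sum_jc^{(n)}_jg(\cdot-j)$ is a Kolmogorov sum on $\R^d$. Choose a
linear functional $\omega$ that has a unique minimum, at $j_0$, on the support of $c^{(n)}$.
Translating by $-j_0$ and dividing by $c^{(n)}_{j_0}$, we find that $g-\mathcal Tg$ is a Kolmogorov
sum. Here $\mathcal T$ is a finite linear combination of translations by vectors $v$ with
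$\omega(v)>0$. Kolmogorov sums are closed under translations and linear combinations, so
\[
g-\mathcal T^Rg=\sum_{r=0}^{R-1}\mathcal T^r(g-\mathcal Tg)
\]
is a Kolmogorov sum for every $R$. For large $R$, the support of $\mathcal T^Rg$ misses the window.
Hence $g$ is a Kolmogorov sum on the window. Cut the window at all breakpoints of the inner
functions. On each resulting box, $g$ is a sum of univariate $\CPwL$ functions of affine forms,
which is a network with one hidden layer.

\medskip
\noindent\emph{The role of the dimension.}
For $d=2$, condition (a) follows from Lemma~\ref{lem:strip}. For $d\ge3$, the nodal hat is, up to
translation,
\[
H_d(x)=\ReLU\bigl(1-\max\{0,x_1,\dots,x_d\}+\min\{0,x_1,\dots,x_d\}\bigr).
\]
Near each point $(t,\dots,t)$ with $0<t<1$, it equals $1-\max_ix_i$. For any finite grid, some such
point is interior to a box. We now use the standard obstruction to one hidden layer
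(see \cite{relu-fem}): the gradient jump of such a network across a fixed hyperplane is the same at
almost all points of that hyperplane. The jump of $\nabla\max_ix_i$ across $\{x_1=x_2\}$ is nonzero
where $x_1=x_2$ exceeds all other coordinates. It is zero where $x_3$ is strictly the largest. Both
regions meet every neighborhood of $(t,\dots,t)$, so (a) fails.
\end{proof}

\begin{remark}
This section does not use Theorem~\ref{thm:2d}. Combining (c) with Theorem~\ref{thm:1d} therefore
proves Theorem~\ref{thm:2d} from the univariate theory alone. In each term of the resulting network,
the coordinates are processed separately and then meet in a single addition.
\end{remark}

\section{Conclusions and outlook}\label{sec:conclusions}

Planar dyadic refinement iterates are exact superpositions of boundedly many univariate ReLU
networks of fixed width and linear depth. In the worst case the number of terms is twice the number
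of oblique slopes of the seed, up to an additive error of three. It is exactly $2k+3$ when the inner
functions are affine in one variable. Neither the mask nor the refinement level enters these
bounds. From the point of view of Kolmogorov sums, the first obstruction appears in dimension
three, and it depends only on the seed.

Two questions remain open. The first is the exact worst-case number of terms for unrestricted
$\CPwL$ inner functions. In particular, we do not know whether four terms suffice for all linear
finite element functions on the three-direction mesh. The second concerns general lattice
dilations in the plane. Theorem~\ref{thm:formula} still gives a bounded number of terms there, but
the strip partition need not have a bounded number of intervals per period. A linear depth bound
for the univariate functions would then require a replacement for the argument of
Section~\ref{sec:depth}.

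\end{document}
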